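# Sharp Constants for Adversarial Dueling Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimax Borda regret of adversarial dueling bandits with $K$ items and $T$ rounds. Saha, Koren and Mansour bounded the expected regret against an oblivious adversary by $6(K\ln K)^{1/3}T^{2/3}$. We improve this to $(1/\sqrt{12}+o(1))K^{1/3}T^{2/3}$ as $K$ and $T/K$ grow, and prove a lower bound that is smaller by a factor of only $(3/2)^{1/3}<1.15$. For three related criteria we find the leading constant exactly. The minimax regret is asymptotic to $(KLT^2/(12\sqrt3))^{1/3}$, where $L=\ln K$ for expected regret against adaptive adversaries. At confidence $1-\delta\to1$, the same formula holds with $L=\ln(1/\delta)$ for oblivious adversaries and $L=\ln(K/\delta)$ for adaptive ones.

## 1 Introduction

In a dueling bandit problem [16], the learner picks two of $K$ items in each round and learns only which one won. The model suits ranking and recommendation, where comparisons are easier to collect than ratings.

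Since preferences in such applications drift, Saha, Koren and Mansour [12] allowed the winning probabilities to change arbitrarily. They measured regret by the *Borda score*, an item's chance of beating a random opponent. Their main theorem bounds the expected regret by $6(K\ln K)^{1/3}T^{2/3}$. The proof of their lower bound gives about $0.01\,K^{1/3}T^{2/3}$.

The exponent $2/3$ arises because ranking the good items may require costly duels against bad ones. To find the minimax regret itself, we need to know how expensive the adversary can make this information. One matrix determines the number of contenders, the price of a duel and the noise in its outcome, and these cannot all be large together.

**Our contributions.**

- In the model of [12], we give an algorithm with expected regret asymptotically at most $0.289\,K^{1/3}T^{2/3}$. No algorithm achieves $0.252\,K^{1/3}T^{2/3}$.
- In the same model, the minimax regret at confidence $1-\delta\to1$ is asymptotic to $c_\star(K\ln(1/\delta))^{1/3}T^{2/3}$, where $c_\star=(12\sqrt3)^{-1/3}\approx0.364$.
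- Against adaptive adversaries, the minimax expected regret is asymptotic to $c_\star(K\ln K)^{1/3}T^{2/3}$. So the bound of [12] holds against a stronger adversary with $6$ replaced by $c_\star+o(1)$, and there both the logarithm and the constant are optimal. We also find the exact high-probability asymptotics.

All these constants come from one trade-off. Suppose a fraction $\alpha$ of the items are contenders, and they beat the others with probability $p$. A duel across the two groups costs $(p-\frac12)/2$ and has variance $p(1-p)$. Such duels carry weight $1-\alpha$ in a contender's score. The cost of screening all contenders to a given accuracy is therefore, at worst, proportional to
$$
H=\max_{\alpha,p}\ \alpha(1-\alpha)^2\,p(1-p)\,\frac{p-\frac12}{2}=\frac1{162\sqrt3}.
$$
The maximum is at $\alpha=\frac13$ and $p_0=\frac12+\frac1{2\sqrt3}$. Our algorithms pay no more than this on arbitrary sequences of matrices, with no block structure assumed.

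**Related work.** Later work extends the Borda problem to linear models [15], non-stationary benchmarks [14] and multi-way duels [1, 6]. The adversarial bound in the recent paper [1] still contains the term $O((K\ln K)^{1/3}T^{2/3})$.

The order $K^{1/3}T^{2/3}$ for oblivious expected regret can be deduced from the label-efficient bandit bound of Audibert and Bubeck [2], by treating a duel against a uniform opponent as a paid observation (see also [13]). We claim no novelty for that order. The reduction ignores the trade-off above, and we know of no earlier work that identifies a leading constant for minimax Borda regret.

For ordinary bandits, Gerchinovitz and Lattimore [7] proved high-probability lower bounds. Bacchiocchi, Cesari and Colomboni [3] recently showed, up to constants, that adaptive adversaries force a factor $\sqrt{\ln K}$. Our adaptive adversary also favors a hidden random set of items. Theirs withdraws the advantage of frequently played arms. Ours subtracts the posterior mean of the advantage, which leaves the law of the feedback unchanged. Our two-block instances are those of [12] with optimized parameters.

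We also use the INF regularizer [2], stratified sampling [10], weak calibration [8], Page's CUSUM statistic [11] and Kingman's second-moment argument [9]. Switching observations on and off in a CUSUM test is an idea from change detection [4].

## 2 Problem Setup

In round $t$ the adversary chooses $P_t\in[0,1]^{K\times K}$ with $P_t(i,j)+P_t(j,i)=1$. Simultaneously the learner chooses $x_t,y_t\in[K]$, possibly equal. It then observes $o_t\sim\mathrm{Ber}(P_t(x_t,y_t))$. An *oblivious* adversary fixes all matrices in advance, as in [12]. An *adaptive* adversary may use earlier pairs, earlier outcomes and private randomness.

The Borda score and the regret are
$$
b_t(i)=\frac1{K-1}\sum_{j\ne i}P_t(i,j),\qquad R_T=\max_i\sum_{t=1}^T\Big(b_t(i)-\frac{b_t(x_t)+b_t(y_t)}2\Big).
$$
Following [12], we use the shifted scores $s_t(i)=\frac1K\sum_jP_t(i,j)$. Let $R^s(i)$ be the regret to $i$ in these scores and $R^s=\max_iR^s(i)$. Then $R_T=\frac K{K-1}R^s$. A function of items, evaluated at a distribution or a set, denotes its average there.

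Let $\mathfrak R^{\rm obl}$ and $\mathfrak R^{\rm ad}$ be the minimax values of $\mathbb E R_T$ against the two kinds of adversary. Let $\mathfrak R^{\rm obl}_\delta$ and $\mathfrak R^{\rm ad}_\delta$ be the infima of those $x$ for which some learner guarantees $\Pr(R_T>x)\le\delta$.

**Theorem 1 (main result).**

(a) As $K\to\infty$ and $T/K\to\infty$,
$$
(36\sqrt3)^{-1/3}-o(1)\ \le\ \frac{\mathfrak R^{\rm obl}}{K^{1/3}T^{2/3}}\ \le\ \frac1{\sqrt{12}}+o(1).
$$

(b) Let $(\mathfrak R,L)$ be one of $(\mathfrak R^{\rm obl}_\delta,\ln\frac1\delta)$, $(\mathfrak R^{\rm ad},\ln K)$ and $(\mathfrak R^{\rm ad}_\delta,\ln\frac K\delta)$. As $K\to\infty$, $T/(KL)\to\infty$ and, where it appears, $\delta\to0$,
$$
\mathfrak R=(c_\star+o(1))(KL)^{1/3}T^{2/3},\qquad c_\star=(27H/2)^{1/3}=(12\sqrt3)^{-1/3}.
$$

**Conventions.** In case (a) put $L=1$. Define
$$
\varepsilon=(KL/T)^{1/3}\to0,\qquad D=\varepsilon T=KL/\varepsilon^2,\qquad\text{so that}\quad D^2=KLT/\varepsilon .
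$$
The algorithms have parameters $\eta\in(0,\frac14]$, $\lambda$ and $M$, which stay fixed in the limit. We let $\eta\to0$ afterwards. Inequalities are asserted for all sufficiently large $K$ and small $\varepsilon$.

The letter $C$ denotes absolute constants. The symbols $O,\Omega,o$ may depend on the fixed parameters, but are uniform over adversaries and items. A random variable is *negligible*, written $\mathrm{negl}$, if its moment norm $\|\cdot\|_{4L}$ is $o(1)$. We write $\mathbb E_t$ for expectation given the past and $P_t$.

We use two forms of Freedman's inequality [5]. Let $Y$ be a martingale started at $0$, with increments bounded by $b$ and predictable variation $\langle Y\rangle$. For $\theta>0$ and $\ell\ge1$,
$$
\mathbb E\exp\Big(\theta Y-\frac{e^{\theta b}-1-\theta b}{b^2}\langle Y\rangle\Big)\le1,\qquad 
\|Y\|_\ell\le C\big(\sqrt{\ell \bar v}+\ell b\big)\ \text{ if }\langle Y\rangle\le \bar v. \tag{1}
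$$

## 3 Estimating Borda Scores at Low Cost

Both algorithms are built from the components below. In each round the learner draws an independent *label*, which says which component chooses the duel. The special labels have total probability $O(\varepsilon)$, and all remaining probability goes to a *default* label. To *follow* a distribution $a$ means to draw $x\sim a$ and play $(x,x)$. Proofs for this section are in Appendix A.

### 3.1 Combiners

A combiner runs on an interval $I$ of $n\ge T/(2M)$ rounds. It has $k\le K+1$ experts, each a predictable sequence $a_t(j)$ of distributions on $[K]$. It keeps weights $q_t$, initially uniform, and outputs $A_t=\sum_jq_{t,j}a_t(j)$.

Each combiner has its own *probe* label, of probability $\gamma=\eta\varepsilon$. On a probe it draws $J\sim\bar q_t=\frac12q_t+\frac1{2k}$, then $x_t\sim a_t(J)$ and a uniform $y_t$. The *probe estimate* is
$$
g_t(j)=o_t\,\mathbf 1[\text{probe},\,J=j]/(\gamma\bar q_{t,j}).
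$$
The weights are updated by mirror ascent on the simplex, with gains $g_t$, step size $\sqrt{\gamma/n}$ and regularizer $-2\sum_j\sqrt{q_j}$.

We allow any other conditionally unbiased estimates $g_t(j)$ of $s_t(a_t(j))$ that satisfy, for a constant $b\ge1$,
$$
\mathbb E_t|g_t(j)|\le b,\qquad \sum_j\bar q_{t,j}|g_t(j)|\le b/\gamma. \tag{2}
$$
Probe estimates satisfy (2) with $b=1$.

**Lemma 2.** There is a random variable $Q$ with $\|Q\|_\ell\le Cb^2\sqrt{(k+\ell)n/(\eta KLT)}$ for $1\le\ell\le8L$, such that for all $j$,
$$
\frac1D\sum_{t\in I}\big(g_t(j)-s_t(A_t)\big)\le Q,\qquad \frac1D\Big|\sum_{t\in I}\big(\langle q_t,g_t\rangle-s_t(A_t)\big)\Big|\le Q .
$$
For the same $\ell$ and any $j$ chosen before $I$ begins,
$$
\Big\|\Big(\frac1D\sum_{t\in I}\big(s_t(a_t(j))-s_t(A_t)\big)\Big)_+\Big\|_\ell\le Cb^2\sqrt{\frac{k\ell n}{\eta KLT}}. \tag{3}
$$

### 3.2 Contenders and forecasts

Split time into epochs $I_1,\dots,I_M$ whose lengths differ by at most one. Each algorithm designates one combiner output $A_t$ as its *reference*. Put
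$$
\mu_{m,i}=\frac1D\sum_{t\in I_m}\big(s_t(i)-s_t(A_t)\big),\qquad V_i=\sum_m(\mu_{m,i})_+ .
$$

We keep sets of contenders $[K]=G_1\supseteq\dots\supseteq G_M$. A *score* label, of probability $\varepsilon^2$, duels two independent uniform items. Let $\tilde s_t(i)=K\varepsilon^{-2}o_t\mathbf 1[\text{score label},\,x_t=i]$. Item $i$ is removed after epoch $m$ if
$$
\frac1T\sum_{t\in I_m}\big(\tilde s_t(A_t)-\tilde s_t(i)\big)>\varepsilon^{1/4}. \tag{4}
$$
Let $\sigma_i$ be the last $m$ with $i\in G_m$. Removed items are too far behind to catch up.

**Lemma 3.** If $\|V_i\|_{8L}=O(1)$, then $N_i=\max_{\sigma_i<n\le M}\big(\sum_{m\le n}\mu_{m,i}\big)_+$ is negligible. Here $N_i=0$ if $\sigma_i=M$.

Let $\alpha_m=|G_m|/K$. Let $B_m=[K]\setminus G_m$, or $B_m=[K]$ if that complement is empty. Terms involving an empty $G_m$ are omitted. For $t\in I_m$, let $p_t(i)$ be the average of $P_t(i,j)$ over $j\in B_m$.

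We keep forecasts $f_t(i)$ of $p_t(i)$, initially $\frac12$. A *forecast* label, of probability $\varepsilon^2$, duels a uniform $i\in[K]$ against a uniform member of $B_m$. It then adds $\sqrt\varepsilon\,(o_t-f_t(i))$ to $f_t(i)$. Define the affine function
$$
v(p)=\mathbb E_{o\sim\mathrm{Ber}(p)}(o-p_0)^2=\frac13-\frac{p-1/2}{\sqrt3}\in\Big[\frac1{23},\frac23\Big].
$$
The forecasts need not be accurate in any single round. We need only the following averages.

**Lemma 4.** For $S=G_m$ and for each singleton $S$,
$$
\frac1T\sum_{t\in I_m}\frac{v(p_t(S))}{v(f_t(S))}\le\frac1M+\mathrm{negl},\qquad
\frac1T\sum_{t\in I_m}v(f_t(S))\big(p_t(S)-\tfrac12\big)\le\frac1{12\sqrt3\,M}+\mathrm{negl}.
$$

### 3.3 Tests

Each item $i$ has a *test* label of probability $\nu=\lambda\varepsilon/(\eta K)$. Before epoch $m$ the algorithm chooses a *watched* set $W_m\subseteq G_m$. It also specifies predictable weights $w_{t,i}\in[\eta/23,1]$ for $i\in G_m$.

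On the test label of an unwatched item, the learner follows $A_t$. On that of a watched item $i$, it plays $x_t=i$. The opponent is uniform in $B_m$ with probability $\eta w_{t,i}$ (a *$B$-test*), and uniform in $G_m$ otherwise (a *$G$-test*). The estimate is
$$
\hat s_t(i)=(1-\alpha_m)p_0+\mathbf 1[G\text{-test of }i]\frac{\alpha_mo_t}{\nu(1-\eta w_{t,i})}+\mathbf 1[B\text{-test of }i]\frac{(1-\alpha_m)(o_t-p_0)}{\nu\eta w_{t,i}} .
$$
The normalized cost of testing is
$$
\mathcal C=\frac1D\sum_t\mathbb E_t\Big[\mathbf 1[\text{test label}]\Big(s_t(A_t)-\frac{s_t(x_t)+s_t(y_t)}2\Big)\Big].
$$

**Lemma 5.** For watched $i$, the estimate $\hat s_t(i)$ is conditionally unbiased for $s_t(i)$. It satisfies $\mathbb E_t|\hat s_t(i)|\le2$ and $|\hat s_t(i)|\le1+O(K/\varepsilon)\mathbf 1[\text{test of }i]$. Moreover,
$$
\frac{\mathrm{Var}_t\,\hat s_t(i)}{D^2}\le\frac1{\lambda LT}\Big(2\eta+\frac{(1-\alpha_m)^2v(p_t(i))}{w_{t,i}}\Big), \tag{5}
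$$
$$
\mathcal C\le\frac\lambda{2KT}\sum_m\sum_{i\in W_m}\sum_{t\in I_m}w_{t,i}\big(p_t(G_m)-\tfrac12\big)+\frac{2\lambda}{\eta M}+\mathrm{negl}. \tag{6}
$$

## 4 General Adversarial Dueling Bandits

### 4.1 The Dueling-CUSUM Algorithm

Here the adversary is oblivious and $L=1$. A cheap reference already matches almost every item, so the task is to detect the rare item that beats it. We would like to watch each item with probability proportional to its CUSUM statistic, but we cannot compute that statistic while the item is unwatched. A Poisson particle system produces this probability without computing it.

Set $\lambda=\eta^{-9}$, $\omega=\eta^{10}$, $M=\lceil\eta^{-36}\rceil$, and
$$
h_m=\sqrt{\eta^2+\tfrac1{27}(1-m/M)},\qquad \theta_m=h_{m-1}-h_m .
$$

> **Algorithm 1: Dueling-CUSUM.** All combiners use probe estimates.
>
> 1. Run two combiners of the $K$ items: $A^0$ over the whole horizon, and $A^1$ restarted in each epoch.
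> 2. Sample $\lceil\sqrt K\rceil$ independent uniform items. The reference $A$ combines them with $A^1$, and is restarted in each epoch.
> 3. Maintain contenders and forecasts. Run tests with $w_{t,i}=v(f_t(G_m))$.
> 4. Each item holds a set of real *particles*, initially empty. In epoch $m$, for each $i\in G_m$:
>    - Add an independent unit-rate Poisson process on $(-\omega,0]$. Watch $i$ if it now has a particle.
>    - At the end of the epoch, if $i$ was watched, compute $\hat\mu_{m,i}=\frac1D\sum_{t\in I_m}(\hat s_t(i)-\langle q_t,g_t\rangle)$, where $q_t,g_t$ belong to the combiner $A$.
>    - Shift its particles by $\xi_{m,i}=\min\{\omega,(\hat\mu_{m,i}-\theta_m)/h_m\}$.
>    - If a particle exceeds $\eta$, item $i$ raises an *alarm*. Delete all particles outside $(0,\eta]$.
> 5. At the start, assign the items independently and uniformly to $\lceil\eta^3K\rceil$ *slots*. A slot recommends $A_t$ until one of its items raises an alarm. From then on it recommends the first such item, with ties broken arbitrarily.
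> 6. Run a combiner $A^\star$ of the slots and $A^0$ over the whole horizon. Follow $A_t^\star$ on the default label.

**Theorem 6.** Against every oblivious adversary, Algorithm 1 satisfies
$$
\mathbb E R_T\le\big(1/\sqrt{12}+C\eta+o(1)\big)K^{1/3}T^{2/3}.
$$

For the analysis, whenever the test label of an unwatched contender occurs, imagine drawing the opponent and the outcome anyway. Then $\hat s_t(i)$, $\hat\mu_{m,i}$ and $\xi_{m,i}$ are defined for all $i\in G_m$, and the bounds on $\hat s_t(i)$ in Lemma 5 apply to all of them.

Let $\mathcal V$ be the $\sigma$-field generated by the sample in step 2, all labels, and the pairs and outcomes of the score rounds, the forecast rounds, the probes of $A^0,A^1,A$, and the real or imagined tests. The matrices are fixed, and none of these objects uses the particles or the slots. Hence $\mathcal V$, the added Poisson processes and the slot assignment are independent.

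For $m\le\sigma_i$, define the $\mathcal V$-measurable quantities
$$
e_{m,i}=\hat\mu_{m,i}-\mu_{m,i},\qquad z_{m,i}=\min\{\eta,(z_{m-1,i}+\xi_{m,i})_+\},\qquad u_{m,i}=(z_{m-1,i}+\xi_{m,i}-\eta)_+,
$$
with $z_{0,i}=0$. Set $e_{m,i}=u_{m,i}=0$ for $m>\sigma_i$.

We first bound the advantages and the estimation errors.

**Lemma 7.** We have $\|(\mu_{m,i})_+\|_8\le C/\sqrt{\eta M}$ and $\frac1K\sum_i\mathbb E(\mu_{m,i})_+^2=o(1)$. The $e_{m,i}$ are martingale differences in $m$, with $\|e_{m,i}\|_4\le C/\sqrt{\lambda M}$ and
$$
\frac1K\sum_{m,i}\mathbb E e_{m,i}^2\le\frac{4/27+2\eta}\lambda+o(1).
$$

Next, the particles track the unobserved statistic $z$.

**Lemma 8.** Given $\mathcal V$, an item $i\in G_m$ is watched in epoch $m$ with probability at most $z_{m-1,i}+\omega$. For every $i$ and $m$, the conditional probability that $i$ raises no alarm in the first $m$ epochs is $\exp(-\sum_{l\le m}u_{l,i})$.

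It follows that few items are watched or raise alarms.

**Lemma 9.** We have $\frac1{KM}\sum_m\mathbb E|W_m|\le(4+C\eta)/\lambda$. The expected number of items that raise an alarm is at most $\eta^6K$.

Finally, an item gains little on the reference before it raises an alarm.

**Lemma 10.** Let $\tau_i$ be the epoch of the first alarm of $i$, or $M$ if there is none. Then
$$
\mathbb E\Big(\sum_{m\le\tau_i}\mu_{m,i}\Big)_+\le\frac1{3\sqrt3}+C\eta+o(1).
$$

**Proof overview.** In units of $D$, testing costs $1/(6\sqrt3)$ by Lemma 9, and waiting for the best item's alarm costs $1/(3\sqrt3)$ by Lemma 10. Alarms are rare, so few slots are needed and combining them is cheap. The two costs sum to $1/\sqrt{12}$. Appendix B gives the full proof.

### 4.2 High Probability Regret and Adaptive Adversaries

When $L\to\infty$, estimation error dominates the combiner's own regret, and we watch every contender. Set $\lambda=c_\star/(3H)$ and $M=\lceil\eta^{-2}\rceil$.

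> **Algorithm 2: Stratified Dueling-INF.**
>
> 1. Maintain contenders and forecasts. Run tests with $W_m=G_m$ and $w_{t,i}=((1-\alpha_m)^2+\eta)\,v(f_t(i))$.
> 2. The reference $A$ is a combiner of the $K$ items, restarted in each epoch. It uses $g_t(i)=\hat s_t(i)$ if $i\in G_m$ and $\bar q_{t,i}\le1/(\eta^2K)$. Otherwise it uses the probe estimate.
> 3. Follow $A_t$ on the default label.

**Theorem 11.** Let $L\to\infty$. For every adaptive adversary and every item $i$, there is a random variable $Z_i$ with $\mathbb Ee^{Z_i}\le1$ such that Algorithm 2 satisfies
$$
\frac{R^s(i)}D\le\frac{2c_\star}3+\frac{c_\star}3\cdot\frac{(Z_i)_+}L+C\eta+\mathrm{negl}. \tag{7}
$$
Consequently, the three upper bounds in Theorem 1(b) hold.

The proof is in Appendix C.

## 5 Lower Bounds

All our lower bounds use one family of matrices. Let $G$ consist of $n=\lfloor K/3\rfloor$ items, let $B$ be the rest, and put $\beta=|B|/K$. For a small vector $\mathbf d\in\mathbb R^G$, let $P[\mathbf d]$ equal $\frac12$ within each group, and set
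$$
P[\mathbf d](i,j)=p_0+\mathbf d(i)/\beta\qquad(i\in G,\ j\in B).
$$
We say that item $i$ is *lifted* by $\mathbf d(i)$. Let $X_t$ indicate a *cross duel*, one between $G$ and $B$. Only cross duels carry information. Put
$$
\kappa=\frac1{4\sqrt3},\qquad s_0=\frac12+2\beta\kappa,\qquad \mathrm{kl}(d)=\mathrm{KL}\big(\mathrm{Ber}(p_0)\,\|\,\mathrm{Ber}(p_0+d/\beta)\big).
$$

**Lemma 12.** Under $P[\mathbf d]$, item $i\in G$ has shifted score $s_0+\mathbf d(i)$. Each item of $B$ has shifted score $s_0-2\kappa-\sum_i\mathbf d(i)/|B|$. Uniformly for $d=O(\varepsilon)$,
$$
\frac{\mathrm{kl}(d)}n=(1+o(1))\frac{\kappa d^2}{2HK}. \tag{8}
$$

**Lower bound in expectation.** We lift one item by an amount that grows with time. The growth is chosen so that a cross duel never saves more future regret than it costs.

**Theorem 13.** In the limit of Theorem 1(a), $\mathfrak R^{\rm obl}\ge((9H/2)^{1/3}-o(1))D$. Here $9H/2=1/(36\sqrt3)$.

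**Lower bound at high confidence.** We choose a constant lift according to the learner's typical spending on cross duels. The instances are stationary, so $c_\star$ is also the exact high-confidence constant for stochastic preferences.

**Theorem 14.** In the limit of Theorem 1(b), $\mathfrak R_\delta^{\rm obl}\ge(c_\star-o(1))D$.

**Lower bound for adaptive adversaries.** We lift a hidden random set of items while keeping the conditional mean matrix equal to $P[0]$.

**Theorem 15.** In the limit of Theorem 1(b), both $\mathfrak R^{\rm ad}$ and $\mathfrak R_\delta^{\rm ad}$ are at least $(c_\star-o(1))D$, each with its own $L$.

The proofs are in Appendix D. Theorems 6, 11, 13, 14 and 15 together give Theorem 1.

## 6 Conclusion and Future Scopes

We found the leading constant of the minimax Borda regret under three criteria. For expected regret against oblivious adversaries we did not find the exact constant, and only confined it to $[0.252,0.289]$. The gap has a concrete source. Algorithm 1 keeps testing after it discovers a good item, whereas on our lower-bound instances a learner could stop at that point.

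Our results are asymptotic, and the parameters were chosen to simplify the proofs. Useful convergence rates, and the constants for fixed $K$, remain open.

## References

1. S Akash, P. Gajane, J. Singh. Best-of-both-worlds multi-dueling bandits. arXiv:2603.18972, 2026.
2. J.-Y. Audibert, S. Bubeck. Regret bounds and minimax policies under partial monitoring. *JMLR*, 2010.
3. F. Bacchiocchi, T. Cesari, R. Colomboni. An efficient minimax-optimal algorithm for adversarial $m$-set bandits. arXiv:2608.12231, 2026.
4. T. Banerjee, V. Veeravalli. Data-efficient quickest change detection in minimax settings. arXiv:1211.3729.
5. D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.
6. P. Gajane. Adversarial multi-dueling bandits. 2024.
7. S. Gerchinovitz, T. Lattimore. Refined lower bounds for adversarial bandits. *NeurIPS*, 2016.
8. S. Kakade, D. Foster. Deterministic calibration and Nash equilibrium. *COLT*, 2004.
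9. J. Kingman. Some inequalities for the queue GI/G/1. *Biometrika*, 1962.
10. J. Neyman. On the two different aspects of the representative method. *J. Roy. Statist. Soc.*, 1934.
11. E. Page. Continuous inspection schemes. *Biometrika*, 1954.
12. A. Saha, T. Koren, Y. Mansour. Adversarial dueling bandits. *ICML*, 2021. arXiv:2010.14563.
13. Y. Seldin, P. Bartlett, K. Crammer, Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. *ICML*, 2014.
14. J. Suk, A. Agarwal. Non-stationary dueling bandits under a weighted Borda criterion. arXiv:2403.12950.
15. Y. Wu et al. Borda regret minimization for generalized linear dueling bandits. arXiv:2303.08816.
16. Y. Yue, J. Broder, R. Kleinberg, T. Joachims. The $K$-armed dueling bandits problem. *JCSS*, 2012.

## A Appendix for Section 3

**Proof of Lemma 2.** Since $\gamma n\ge\eta KL/(2M\varepsilon^2)$, we may assume $\gamma n\ge4b^2k\ell$. Write $\rho=\sqrt{\gamma/n}$. We have $q_{t,j}\le2\bar q_{t,j}$, and AM–GM gives $\sqrt{q_{t,j}}\le\sqrt k\,\bar q_{t,j}$. By (2), $y_j=\rho\sqrt{q_{t,j}}\,g_t(j)$ therefore satisfies $|y_j|\le\frac12$.

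The unprojected update is $\sqrt{\tilde q_j}=\sqrt{q_{t,j}}/(1-y_j)$. The Bregman divergence of $q_t$ from $\tilde q$ is $\sum_j\sqrt{q_{t,j}}\,y_j^2/(1-y_j)$. That of a vertex from the uniform distribution is at most $2\sqrt k$. The standard mirror ascent inequality gives
$$
\sum_t\big(g_t(j)-\langle q_t,g_t\rangle\big)\le\frac{2\sqrt k}\rho+2\rho\sum_tF_t,\qquad F_t=\sum_jq_{t,j}^{3/2}g_t(j)^2 . \tag{9}
$$
By (2), $F_t\le(2b/\gamma)\sum_j\sqrt{q_{t,j}}|g_t(j)|$. Hence $F_t\le\bar F:=2b^2\sqrt k/\gamma^2$ and $\mathbb E_tF_t\le\gamma\bar F$. By (1),
$$
\Big\|\sum_tF_t\Big\|_\ell\le\bar F\big(\gamma n+C\sqrt{\ell\gamma n}+C\ell\big)\le C\bar F\gamma n .
$$
So the right side of (9) has norm at most $Cb^2\sqrt{kn/\gamma}$.

Next, $|\langle q_t,g_t\rangle|\le2b/\gamma$ and $\mathbb E_t\langle q_t,g_t\rangle^2\le2b^2/\gamma$. By (1), the martingale $\sum_t(\langle q_t,g_t\rangle-s_t(A_t))$ has norm at most $Cb\sqrt{\ell n/\gamma}$. Let $DQ$ be its absolute value plus the right side of (9). Since $\gamma D^2=\eta KLT$, the first claim follows.

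Finally, $|g_t(j)|\le2bk/\gamma$ and $\mathbb E_tg_t(j)^2\le2b^2k/\gamma$. So $\sum_t(s_t(a_t(j))-g_t(j))$ has norm at most $Cb\sqrt{k\ell n/\gamma}$. Adding $DQ$ gives (3). ∎

**Proof of Lemma 3.** The left side of (4) estimates $\Delta_{m,i}=-\varepsilon\mu_{m,i}$. Let $E_i$ be its largest absolute error over the epochs. The summands in (4) have magnitude and conditional variance at most $CK/\varepsilon^2$. Since $KL/(\varepsilon^2T)=\varepsilon$, (1) gives $\|E_i\|_{8L}=O(\sqrt\varepsilon)$.

Always $N_i\le V_i$. If $\sigma_i<M$ and $E_i\le\varepsilon^{1/4}/2$, then $\mu_{\sigma_i,i}\le-\varepsilon^{-3/4}/2$. If also $V_i\le\varepsilon^{-3/4}/2$, then $N_i=0$. Hence
$$
N_i\le2V_i\big(\varepsilon^{-1/4}E_i+\varepsilon^{3/4}V_i\big),
$$
and Cauchy–Schwarz gives $\|N_i\|_{4L}=O(\varepsilon^{1/4})$. ∎

**Proof of Lemma 4.** Put $\varrho=\varepsilon^2/K$, so that $\varrho T=L/\varepsilon$. In each round, $f_t(S)$ is updated with probability $\varrho|S|$, by at most $\sqrt\varepsilon/|S|$. Its conditional mean change is $\sqrt\varepsilon\varrho\,(p_t(S)-f_t(S))$, and the conditional second moment of the change is at most $\varepsilon\varrho$.

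For a fixed $\phi\in C^2[0,1]$, telescope $\phi(f_t(S))$ over the epoch and apply Taylor's formula:
$$
\sqrt\varepsilon\varrho\sum_{t\in I_m}\phi'(f_t(S))\big(p_t(S)-f_t(S)\big)=O(1)+O(\varepsilon\varrho T)+Y .
$$
Here $Y$ is a martingale with increments $O(\sqrt\varepsilon)$ and variation $O(\varepsilon\varrho T)=O(L)$. By (1), the right side has $4L$-norm $O(L)$. Dividing by $\sqrt\varepsilon\varrho T=L/\sqrt\varepsilon$ shows that $\frac1T\sum_{t\in I_m}\phi'(f_t(S))(p_t(S)-f_t(S))$ is negligible.

Now take $\phi'=1/v$ and $\phi'=v$, and use
$$
\frac{v(p)}{v(f)}=1-\frac{p-f}{\sqrt3\,v(f)},\qquad v(f)\big(p-\tfrac12\big)\le\frac1{12\sqrt3}+v(f)(p-f).
$$
The inequality holds because the concave quadratic $v(f)(f-\frac12)$ has maximum $1/(12\sqrt3)$, at $f=p_0$. ∎

**Proof of Lemma 5.** The score $s_t(i)$ equals $\alpha_m$ times the average of $P_t(i,\cdot)$ on $G_m$, plus $(1-\alpha_m)p_t(i)$. This gives unbiasedness, and the two magnitude bounds follow from the definition. The two random terms of $\hat s_t(i)$ have disjoint supports. Their second moments are at most $2/\nu$ and $(1-\alpha_m)^2v(p_t(i))/(\nu\eta w_{t,i})$. Since $\nu\eta D^2=\lambda LT$, (5) follows.

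For (6), write $p=p_t(G_m)$. Antisymmetry gives
$$
s_t(G_m)=\frac{\alpha_m}2+(1-\alpha_m)p,\qquad s_t(B_m)=\alpha_m(1-p)+\frac{1-\alpha_m}2 .
$$
Thus $s_t(G_m)-s_t(B_m)=p-\frac12$. This also holds when $G_m=B_m=[K]$. A test of a watched $i$ therefore has expected cost
$$
\tfrac12\big(s_t(A_t)-s_t(i)\big)+\tfrac12\big(s_t(A_t)-s_t(G_m)\big)+\tfrac12\eta w_{t,i}\big(p-\tfrac12\big).
$$
Multiply by $\nu/D=\lambda/(\eta KT)$ and sum. The last term gives the main term of (6). In the notation of the proof of Lemma 3, the first two terms contribute at most $\frac\lambda{\eta K}\sum_i\sum_{m\le\sigma_i}(\Delta_{m,i})_+$. For $m<\sigma_i$ we have $\Delta_{m,i}\le\varepsilon^{1/4}+E_i$, which is negligible. For $m=\sigma_i$ we have $\Delta_{m,i}\le2/M$. ∎

## B Appendix for Section 4.1

**Proof of Lemma 7.** The first bound follows by applying (3) to $A^1$ against $i$, and to $A$ against $A^1$.

Let $F_{m,i}$ be the event that the total score of $i$ in epoch $m$ strictly exceeds that of every sampled item. By exchangeability, $\frac1K\sum_i\Pr(F_{m,i})\le1/\sqrt K$. Outside $F_{m,i}$, the quantity $\mu_{m,i}$ is at most the normalized regret of $A$ to the best sampled item of the epoch. That item is determined before play, so by (3) the positive part of this regret has second moment $o(1)$. On $F_{m,i}$, use Cauchy–Schwarz and the first bound. Averaging over $i$ proves the second claim.

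Both estimates in $\hat\mu_{m,i}$ are conditionally unbiased, so the $e_{m,i}$ are martingale differences. The part coming from $\langle q_t,g_t\rangle$ is negligible by Lemma 2, since $A$ has $O(\sqrt K)$ experts. The part coming from $\hat s_t(i)$ has increments $O(\varepsilon)$. By (5) and $w_{t,i}\ge1/23$, its variation is at most $C/(\lambda M)$. Now (1) gives the fourth-moment bound.

Finally, sum (5) over $t\in I_m$ and $i\in G_m$. As $v$ is affine, Lemma 4 gives
$$
\frac1K\sum_i\mathbb Ee_{m,i}^2\le\frac{2\eta+\mathbb E[\alpha_m(1-\alpha_m)^2]}{\lambda M}+o(1).
$$
It remains to use $\alpha(1-\alpha)^2\le4/27$. ∎

**Proof of Lemma 8.** Condition on $\mathcal V$ and drop the index $i$. We show by induction that, after epoch $m\le\sigma$, the particles form a unit-rate Poisson process on $(0,z_m]$, independent of the alarms so far.

After the addition in epoch $m$, the particles are Poisson on $(-\omega,z_{m-1}]$. This gives the bound on the probability of being watched. After the shift they are Poisson on $(\xi_m-\omega,z_{m-1}+\xi_m]$, and $\xi_m-\omega\le0$. This interval meets $(0,\eta]$ in $(0,z_m]$, and its part above $\eta$ has length $u_m$. Restrictions of a Poisson process to disjoint sets are independent. This completes the induction and gives the alarm probability. ∎

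**Proof of Lemma 9.** The definition of $h_m$ gives $2h_m\theta_m=\frac1{27M}-\theta_m^2$ and $\theta_m\le1/(54\eta M)$. Fix $i$ and $m\le\sigma_i$, and put $y=h_mz_{m-1}-\theta_m\in[-1,1]$. Then
$$
0\le h_m(z_m+u_m)\le|y+e_m+(\mu_m)_+|,\qquad y^2\le h_{m-1}^2z_{m-1}^2-\frac{z_{m-1}}{27M}+2\theta_m^2 .
$$
Also $z_mu_m=\eta u_m$ and $h_m\ge\eta$. Squaring the first inequality gives
$$
h_m^2z_m^2-h_{m-1}^2z_{m-1}^2+\frac{z_{m-1}}{27M}+2\eta^3u_m\le e_m^2+2ye_m+2\theta_m^2+(\mu_m)_+^2+2(\mu_m)_+(1+|e_m|).
$$
Sum over $m\le\sigma_i$, average over $i$ and take expectations. The term $2ye_m$ has mean zero, since $y$ and $G_m$ are determined before epoch $m$. The terms containing $(\mu_m)_+$ contribute $o(1)$, by Lemma 7 and Cauchy–Schwarz. Since $2\sum_m\theta_m^2\le\eta/(2\lambda)$, we obtain
$$
\frac1{27KM}\,\mathbb E\sum_m\sum_{i\in G_m}z_{m-1,i}+\frac{2\eta^3}K\,\mathbb E\sum_{m,i}u_{m,i}\le\frac{4/27+3\eta}\lambda .
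$$
Both claims now follow from Lemma 8, using $\omega=\eta/\lambda$ and $\lambda=\eta^{-9}$. ∎

**Proof of Lemma 10.** Drop the index $i$. For $m\le\sigma$,
$$
\hat\mu_m\le\theta_m+h_m\xi_m+(\hat\mu_m-\eta\omega)_+,\qquad \xi_m\le z_m-z_{m-1}+u_m .
$$
Since $h_m$ decreases and $z_m\in[0,\eta]$, summation by parts gives $\sum_{m\le n}h_m(z_m-z_{m-1})\le\eta$. We use these bounds when $\tau\le\sigma$, and the variable $N_i$ of Lemma 3 when $\tau>\sigma$. In both cases,
$$
\Big(\sum_{m\le\tau}\mu_m\Big)_+\le\sum_{m\le\tau}(\theta_m+h_mu_m)+\eta+\max_n\Big|\sum_{m\le n}e_m\Big|+\sum_{m\le\sigma}(\hat\mu_m-\eta\omega)_++N_i .
$$
By Lemmas 3 and 7, $\mathbb EN_i=o(1)$. By Doob's inequality, the maximum has mean at most $C/\sqrt\lambda$. Since $(x-a)_+\le x_+^4/a^3$, the last sum has mean at most $CM(\eta M)^{-2}(\eta\omega)^{-3}\le C\eta$.

For the first sum, let $S_m=\exp(-\sum_{l\le m}u_l)$. Since $u_m\le\omega$, we have $S_{m-1}u_m\le(1+\omega)(S_{m-1}-S_m)$. By Lemma 8, the mean of the first sum given $\mathcal V$ is
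$$
\sum_mS_{m-1}(\theta_m+h_mu_m)\le(1+\omega)\sum_m(h_{m-1}S_{m-1}-h_mS_m)\le(1+\omega)h_0 .
$$
Finally, $h_0\le1/(3\sqrt3)+\eta$. ∎

**Proof of Theorem 6.** Let $i$ be a best item, which is fixed in advance. Let $F$ be the event that another item in its slot raises an alarm. Alarms are independent of the slot assignment, so Lemma 9 gives $\Pr(F)\le\eta^3$.

Outside $F$, the slot of $i$ has regret $D\sum_{m\le\tau_i}\mu_{m,i}$ to $i$. On $F$ we compare with $A^0$ instead. By (3) and Cauchy–Schwarz, the regret of $A^0$ to $i$ on $F$ has mean at most $CD\sqrt{\Pr(F)/\eta}\le C\eta D$. Also by (3), the positive parts of the regrets of $A^\star$ to that slot and to $A^0$ have mean at most $C\eta D$. Lemma 10 therefore yields
$$
\frac1D\,\mathbb E\sum_t\big(s_t(i)-s_t(A_t^\star)\big)\le\frac1{3\sqrt3}+C\eta+o(1).
$$
The default label has the same probability in every round, so the right side also bounds its contribution to $\mathbb ER^s/D$.

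Probe, score and forecast labels contribute at most $4\eta+2\varepsilon$. Test labels contribute at most $K\nu\,\mathbb EV_i+\mathbb E\mathcal C$, and $K\nu\,\mathbb EV_i=O(\varepsilon)$. By (6) and Lemmas 4 and 9,
$$
\mathbb E\mathcal C\le\frac\lambda{24\sqrt3}\cdot\frac{4+C\eta}\lambda+C\eta+o(1)\le\frac1{6\sqrt3}+C\eta+o(1).
$$
Adding the contributions proves the theorem. ∎

## C Appendix for Section 4.2

**Proof of Theorem 11.** Here $\lambda$ is an absolute constant. A test estimate is used only when $\bar q_{t,i}\le1/(\eta^2K)$, and at most one test occurs per round. By Lemma 5, condition (2) thus holds with $b=O(1)$. By (3), $\|V_i\|_{8L}=O(1)$, so Lemma 3 applies. Since $K,L\to\infty$, the variable $Q$ of each epoch is negligible.

Define the martingale
$$
Y_i=\frac1D\sum_{m\le\sigma_i}\sum_{t\in I_m}\big(s_t(i)-g_t(i)\big).
$$
Using Lemma 2 if $\sigma_i=M$, and Lemma 3 otherwise, we get $\sum_m\mu_{m,i}\le(Y_i)_++\mathrm{negl}$. The learner's total score differs from the sum of its conditional means by a martingale of $4L$-norm $O(\sqrt{LT})=o(D)$. Probe, score and forecast labels cost at most $(\eta+2\varepsilon)D$ in conditional mean. Hence
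$$
R^s(i)/D\le(Y_i)_++\mathcal C+\eta+\mathrm{negl}. \tag{10}
$$

*The cost.* As $v$ is affine, $\sum_{i\in G_m}w_{t,i}=K\alpha_m((1-\alpha_m)^2+\eta)v(f_t(G_m))$. By (6) and Lemma 4,
$$
\mathcal C\le\frac\lambda2\cdot\frac4{27}\cdot\frac1{12\sqrt3}+C\eta+\mathrm{negl}=\frac{c_\star}3+C\eta+\mathrm{negl}.
$$

*The martingale.* When a contender uses the probe estimate, its conditional variance is at most $1/(\gamma\bar q_{t,i})\le\eta K/\varepsilon=\eta D^2/(LT)$. Otherwise (5) applies. Lemma 4 with $S=\{i\}$ gives
$$
L\langle Y_i\rangle\le1/\lambda+C\eta+\mathrm{negl}.
$$
The increments of $Y_i$ are $O(K/(\varepsilon D))=O(\varepsilon/L)$. Put $\theta=3/c_\star$ and
$$
Z_i=\theta LY_i-(\tfrac12+\eta)\theta^2L^2\langle Y_i\rangle .
$$
Then $\mathbb Ee^{Z_i}\le1$ by (1). Since $\theta/(2\lambda)=9H/(2c_\star^2)=c_\star/3$,
$$
(Y_i)_+\le\frac{c_\star(Z_i)_+}{3L}+\frac{c_\star}3+C\eta+\mathrm{negl}.
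$$
Substituting into (10) proves (7).

*Consequences.* By Markov's inequality, $\Pr(Z_i>L+\ln2)\le e^{-L}/2$. A negligible variable exceeds $\eta$ with probability at most $(o(1)/\eta)^{4L}\le e^{-L}/2$. Thus
$$
\Pr\big(R^s(i)>(c_\star+C\eta)D\big)\le e^{-L}.
$$
For $\mathfrak R^{\rm obl}_\delta$, apply this to the fixed best item. For $\mathfrak R^{\rm ad}_\delta$, take a union bound over the items.

For $\mathfrak R^{\rm ad}$ we have $L=\ln K$. Jensen's inequality gives $\mathbb E\max_i(Z_i)_+\le\ln(K+1)$. The maximum of the $K$ negligible terms has mean at most $K^{1/(4L)}o(1)=o(1)$. So (7) gives $\mathbb ER^s\le(c_\star+C\eta+o(1))D$. ∎

## D Appendix for Section 5

Fix any learner. We write $\Pr_0$ and $\mathbb E_0$ for the instance that uses $P[0]$ in every round, and put $T_t=(1+\eta)T-t$. Since $R_T=\frac K{K-1}R^s$, it suffices to bound $R^s$.

**Proof of Lemma 12.** The scores follow by averaging rows and using $p_0-\frac12=2\kappa$. Since $p_0(1-p_0)=\frac16$ and $\beta\to\frac23$, Taylor expansion gives $\mathrm{kl}(d)=(27/4+o(1))d^2$. Now use $n\sim K/3$ and $\kappa/(2H)=81/4$. ∎

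**Proof of Theorem 13.** Fix $0<r<(9H/2)^{1/3}$, and put
$$
U_t=rD\,(T_t/T_0)^{2/3},\qquad d_t=U_{t-1}-U_t\le\frac{2U_t}{3T_t}=O(\varepsilon).
$$
Then $U_td_t^2\le\frac49r^3D^3/T^2=\frac49r^3K$. By (8) and the choice of $r$,
$$
U_t\,\mathrm{kl}(d_t)/n\le\kappa. \tag{11}
$$

For $i\in G$, instance $i$ lifts only item $i$, by $d_t$ in round $t$. Let $\Lambda_{t,i}$ be its likelihood ratio to $\Pr_0$ after $t$ rounds, and let $\Phi_t=\prod_{i\in G}\Lambda_{t,i}^{1/n}$. At most one factor changes in each round. So $\Phi_t$ and $\Phi_t^2$ are supermartingales under $\Pr_0$, by concavity.

From $e^x\ge1+x$, the mean of $\Phi_t$ given the past and $(x_t,y_t)$ is at least $\Phi_{t-1}(1-X_t\mathrm{kl}(d_t)/n)$. Using (11) and telescoping,
$$
\sum_t\mathbb E_0\big[\Phi_{t-1}(d_t+\kappa X_t)\big]\ge\sum_t\mathbb E_0[U_{t-1}\Phi_{t-1}-U_t\Phi_t]\ge U_0-U_T\ge(1-\eta^{2/3})rD. \tag{12}
$$

By Lemma 12, the expected regret in round $t$, averaged over the $n$ instances, is at least
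$$
\mathbb E_0\Big[\frac1n\sum_{i\in G}\Lambda_{t-1,i}\Big(\kappa X_t+\frac{d_t}2\big(\mathbf 1[x_t\ne i]+\mathbf 1[y_t\ne i]\big)\Big)\Big].
$$
By AM–GM, $\frac1n\sum_i\Lambda_{t-1,i}\ge\Phi_{t-1}$. If $\max_i\Lambda_{t-1,i}\le n^2$, then AM–GM with one entry replaced by $1$ gives, for every item $x$,
$$
\frac1n\sum_{i\ne x}\Lambda_{t-1,i}\ge n^{-2/n}\Phi_{t-1}-\frac1n .
$$
The complementary event has probability at most $1/n$. By Cauchy–Schwarz it contributes at most $n^{-1/2}$ to $\mathbb E_0\Phi_{t-1}$.

Since $\sum_td_t\le D$, the average total regret is at least the left side of (12) minus $o(D)$. Let $\eta\to0$ and $r\uparrow(9H/2)^{1/3}$. ∎

**Proof of Theorem 14.** Fix $0<r<c_\star$ and put $\rho=(r/c_\star)^3=2r^3/(27H)<1$. Suppose that $\Pr(R^s>rD)\le\delta$ on every instance.

Let $N=\sum_tX_t$. Under $\Pr_0$ we have $R^s\ge\kappa N$, so $\Pr_0(\kappa N\le rD)\ge\frac12$. Hence, for some $c\in[0,r]$, the event
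$$
E=\{cD\le\kappa N\le(c+\eta)D\}
$$
has probability at least $\eta/2$.

Put $\bar N=(1+\eta)(c+\eta)D/(\kappa n)$. On $E$, at least $n\eta/(1+\eta)$ items of $G$ take part in at most $\bar N$ cross duels. At most $2/\eta$ items appear in more than $\eta T$ rounds. Let $E'_i$ be the event that $E$ holds, that $i$ has at most $\bar N$ cross duels, and that $i$ appears in at most $\eta T$ rounds. By averaging, some fixed $i\in G$ has $\Pr_0(E'_i)\ge\eta^2/4$.

Lift this item by $d=\varepsilon(r-c+\eta)/(1-\eta)$ in every round. On $E'_i$, the regret in the new instance is at least $(1-\eta)dT+\kappa N>rD$.

Under $\Pr_0$, the log-likelihood ratio of the new instance is a random walk indexed by the cross duels of $i$. Its steps have mean $-\mathrm{kl}(d)$ and variance $O(d^2)$. By (8) and $c(r-c)^2\le4r^3/27$,
$$
\bar N\,\mathrm{kl}(d)\le\frac{c(r-c)^2+C\eta}{2H}\,L\le(\rho+C\eta)L .
$$
By Kolmogorov's inequality, the walk stays within $\eta L$ of its mean for $\bar N$ steps, except with probability $O(1/L)$. Changing measure, $E'_i$ has probability at least
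$$
\big(\eta^2/4-o(1)\big)e^{-(\rho+C\eta)L}
$$
in the new instance. For small $\eta$ and large $L$ this exceeds $e^{-L}=\delta$, a contradiction. ∎

**Proof of Theorem 15.** Fix $0<r<c_\star$ and put $\rho=(r/c_\star)^3$.

*Step 1: the size of the lift.* Define
$$
\zeta_0=\tfrac23rD\,T_0^{-2/3},\qquad d_t=\zeta_{t-1}T_t^{-1/3},\qquad \Delta_t=\tfrac23\kappa T_t^{-2/3}X_t,\qquad \zeta_t=(\zeta_{t-1}-\Delta_t)_+ .
$$
The lift $d_t$ is predictable and $O(\varepsilon)$. For $U_t=\frac32\zeta_tT_t^{2/3}$, concavity gives $U_{t-1}-U_t\le d_t+\kappa X_t$. So on every path,
$$
\sum_t(d_t+\kappa X_t)\ge U_0-U_T\ge(1-\eta^{2/3})rD. \tag{13}
$$

Also $X_td_t^2=\frac3{2\kappa}\Delta_t\zeta_{t-1}^2$. Let $\bar\Delta=\frac23\kappa(\eta T)^{-2/3}=o(\zeta_0)$, which bounds every $\Delta_t$. The intervals $(\zeta_{t-1}-\Delta_t,\zeta_{t-1}]$ with $\zeta_{t-1}>0$ are disjoint. Shifting them up by $\bar\Delta$ shows that $\sum_t\Delta_t\zeta_{t-1}^2\le\int_0^{\zeta_0+\bar\Delta}x^2\,dx$. Since $\zeta_0^3\le\frac8{27}r^3KL$, this and (8) give
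$$
\sum_tX_td_t^2\le(1+o(1))\frac{4r^3KL}{27\kappa},\qquad \frac1n\sum_tX_t\,\mathrm{kl}(d_t)\le(\rho+o(1))L. \tag{14}
$$

*Step 2: the adversary.* Draw independent bits $\chi_i\sim\mathrm{Ber}(1/L)$ for $i\in G$. Let $\pi_{t,i}$ be the posterior probability that $\chi_i=1$, given the transcript of pairs and outcomes through round $t$. In round $t$, lift each $i\in G$ by $d_t(\chi_i-\pi_{t-1,i})$.

The law of each outcome involves at most one bit. So the bits remain independent given the transcript, and the adversary can compute $\pi_{t,i}$ by Bayes' rule. Given the transcript and the current pair, the mean matrix is $P[0]$.

In a cross duel involving $i$, the increment of $\ln(1/\pi_{t,i})$ therefore has conditional mean $\mathrm{kl}(d_t(1-\pi_{t-1,i}))\le\mathrm{kl}(d_t)$ and magnitude $O(d_t)$. The other posteriors do not change. Initially $\ln(1/\pi_{0,i})=\ln L=o(L)$. By (14) and Chebyshev's inequality, with probability $1-o(1)$,
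$$
\frac1n\sum_{i\in G}\ln(1/\pi_{T,i})\le(\rho+o(1))L. \tag{15}
$$

*Step 3: the learner's score.* By Lemma 12, the learner's total score is at most $Ts_0-\kappa\sum_tX_t+Y$, where
$$
Y=\sum_{t,i}a_{t,i}(\chi_i-\pi_{t-1,i}).
$$
The coefficients $a_{t,i}$ are determined by $d_t$ and $(x_t,y_t)$, and satisfy $\sum_i|a_{t,i}|\le d_t$. Thus $\mathbb EY=0$ and $|Y|=O(D)$.

*Step 4: many items could still be lifted.* Put $\rho'=(1+\rho)/2$. Let $J$ be the set of $i\in G$ with
$$
\pi_{T,i}\ge e^{-\rho'L},\qquad \max_t\pi_{t,i}\le\eta,\qquad \sum_t|a_{t,i}|\le\eta D .
$$
This set is determined by the transcript. On the event (15), a fraction at least $1-\rho/\rho'-o(1)$ of $G$ satisfies the first condition. Each $\pi_{\cdot,i}$ is a nonnegative martingale, so the expected fraction violating the second is at most $1/(\eta L)=o(1)$. Only $O(1)$ items violate the third. Hence $|J|=\Omega(K)$ with probability $1-o(1)$.

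If $\chi_i=1$ for some $i\in J$, that item has total score at least $Ts_0+(1-\eta)\sum_td_t$. By (13), we then have
$$
R^s\ge(1-\eta)(1-\eta^{2/3})rD-Y. \tag{16}
$$

*Step 5: expected regret.* Let $L=\ln K$. By conditional independence, the probability that $\chi$ vanishes on $J$ is at most $o(1)+\exp(-\Omega(K^{1-\rho'}))=o(1)$. On that event, (16) fails by at most $O(D)$. Since $\mathbb EY=0$,
$$
\mathbb ER^s\ge(1-\eta)(1-\eta^{2/3})rD-o(D).
$$

*Step 6: high confidence.* Let $L=\ln(K/\delta)$. Since $\mathbb EY=0$ and $|Y|=O(D)$, we have $\Pr(Y\le\eta D)=\Omega(1)$.

Fix a transcript. Call a bit vector *good* if it has a one in $J$ and gives $Y\le2\eta D$. A vector with $Y\le\eta D$ is either good or vanishes on $J$. In the second case, flipping any one bit in $J$ produces a good vector, whose conditional probability is at least $e^{-\rho'L}$ times as large. Different choices of the vector and the bit produce different good vectors. Therefore
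$$
\Pr(\text{good})\ge\Omega(1)\min\{1,Ke^{-\rho'L}\}=\Omega(1)\min\{1,\delta e^{(1-\rho')L}\}.
$$
This exceeds $\delta$ in the limit. On the good event, (16) gives $R^s\ge((1-\eta)(1-\eta^{2/3})r-2\eta)D$.

In Steps 5 and 6, letting $\eta\to0$ and $r\uparrow c_\star$ completes the proof. ∎
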